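# Sequential Evaluability of Generative Models: The Price of Discarding Checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Two generative models can be compared under any bounded integral probability metric (IPM) up to a factor of 3, and this is optimal unless the metric is estimable. In practice, comparisons are repeated: models arrive one at a time, a few are kept, and the others are discarded for good. We determine what happens to the factor 3 in this setting.

For every non-estimable IPM, any rule that compares each new model only with the current champion loses a factor $\Theta(2^n)$ over $n$ models. If discarded models may still be used to design tests, the optimal factor with one retained model is exactly $4\cos^2\big(\pi/(3\cdot 2^{n-1})\big)$, which increases from 3 to 4. With more retained models, the answer depends on the metric. For total variation on arbitrarily long streams, the optimal factor tends to $2+\sqrt3$ as the number of retained models grows. For the IPM that compares feature frequencies, any fixed factor below 4 requires retaining a constant fraction of the stream.

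## 1 Introduction

A generative model is seldom evaluated in isolation. A training run produces a sequence of checkpoints, and a deployed system faces a sequence of proposed replacements. The usual procedure is to test each newcomer on held-out data, keep the best one or the best few, and delete the rest. If the performance metric can be estimated, this procedure loses nothing, since it just maintains a running minimum.

Many natural metrics cannot be estimated. Aiyer et al. (2026a) introduced *weak evaluability* to describe what is still possible: given two models, one selects a model whose distance to the ground truth is at most $c$ times that of the other, up to a small additive error. They showed that $c=3$ is achievable for every bounded IPM, including total variation (TV). Their work and that of Aiyer et al. (2026b) also give a dichotomy: either the IPM is estimable, or 3 is the best possible factor.

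This guarantee concerns a single comparison. Applied to each of $n$ models in turn, it gives only $3^{n-1}$. The classical methods that achieve factor 3 among $n$ candidates keep all of them available, because a late arrival can show that an early loser was the right choice. This leads to the following question.

<p align="center"><b>How well can we track the best model in a stream if discarded models cannot be recovered?</b></p>

We study evaluators with $s$ *slots*, each of which holds one model. At every time, the evaluator must name a retained model that competes with the best model seen so far.

**Our Contributions.** Table 1 lists the results.

*Table 1: Optimal factors for a stream of $n\ge 2$ models.*

| Metric | Evaluator | Optimal factor |
|---|---|---|
| Any non-estimable IPM | Champion against challenger only | Between $2^{n-1}$ and $2^n-1$ (Theorem 3.1) |
| Any non-estimable IPM | One slot | Exactly $4\cos^2\frac{\pi}{3\cdot 2^{n-1}}$ (Theorem 3.3) |
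| Any non-estimable IPM | $s$ slots | $3$ if $s\ge n-1$, and at least $2+\sqrt3$ otherwise (Proposition 4.1) |
| Coordinate tests | $s$ slots | $4-2^{-\Theta(n/s)}$ for $s\le n-2$ (Theorem 4.2) |
| Total variation | $s$ slots | $2+\sqrt3+O(1/s)$ for $s\le n-2$, uniformly in $n$ (Theorem 4.3) |

- **Pairwise Comparisons Do Not Compose.** Every head-to-head rule suffers an exponential loss. A challenger can look exactly like the ground truth and still have almost twice the error of the champion.

- **The Optimal Factor With One Slot.** A simple rule removes the exponential loss: promote a challenger only if its minimum-distance score is less than half the champion's. This rule achieves factor 4. With tuned thresholds it is exactly optimal for every stream length and every non-estimable IPM. For TV, it needs only a short log of each discarded model.

- **Extra Slots Separate IPMs.** All non-estimable IPMs have the same optimal factor for two models, and also for one slot. This fails with more slots. Factor 3.9 is achievable for TV with 20 slots, whatever the length of the stream. For coordinate tests it requires at least $(n-1)/4$ slots.

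### 1.1 Related Work

**Evaluability and Hypothesis Selection.** The factor 3 goes back to Yatracos (1985); see Devroye and Lugosi (2001). Bousquet et al. (2019) proved it optimal for TV among algorithms that output a candidate, and Aiyer et al. (2026a,b) extended the lower bound to all non-estimable IPMs. These results are the case $n=2$ of Theorem 3.3. Our score is the modified minimum-distance score of Mahalanabis and Štefankovič (2008). Recent algorithms combine optimal factors with near-linear running time (Zou, 2026; Kale et al., 2026), and Aliakbarpour et al. (2023) limit the memory used to process a stream of *samples*. In these works every candidate remains available for output. We know of no earlier study of the optimal factor when candidates are discarded irrevocably.

**Selection With Imprecise Comparisons.** Ajtai et al. (2016) and Acharya et al. (2018) study comparators that may err on close items. The latter show that sequential elimination fails for an adversarial comparator. Theorem 3.1 shows that, for IPMs, no statistical comparator avoids such a failure. The inductive proof that every tournament has a king (a fact due to Landau, 1953) can be run online, and it gives factor $3^2=9$ with one slot. This is the best bound we know how to obtain directly from earlier work. Assadi and Wang (2020) find a good coin in a stream while storing few coins, but there each coin's quality is estimable. Replacing an incumbent only after a twofold improvement is a familiar device in preemptive scheduling (Woeginger, 1994).

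**Techniques.** Our lower bounds iterate the hidden-perturbation and birthday argument of Bousquet et al. (2019). We transfer them to general IPMs using the blocking argument of James (1964). We also use standard facts about one-point metric extensions, embeddings into $\ell_\infty$, and the representation of $\ell_1$ as a squared Hilbert distance (see Deza and Laurent, 1997).

## 2 Problem Setup

Let $\mathcal X$ be a countable domain. A model is a distribution on $\mathcal X$, and $q^\star$ is the unknown ground truth. We write $q(\phi)=\mathbb E_{x\sim q}\phi(x)$. A class $\mathcal F\subseteq[0,1]^{\mathcal X}$ defines the IPM
$$d_{\mathcal F}(q,q')=\sup_{\phi\in\mathcal F}|q(\phi)-q'(\phi)|.$$
By TV we mean the IPM of all such functions on an infinite domain.

Following Aiyer et al. (2026a), $d_{\mathcal F}$ is *estimable* if $d_{\mathcal F}(q,q^\star)$ can be estimated to any accuracy and confidence from a number of samples independent of $q$ and $q^\star$. We use one of their results, which rests on Alon et al. (1997): *if $\mathcal F$ has finite $\gamma$-fat-shattering dimension for every $\gamma>0$, then $d_{\mathcal F}$ is estimable.* Here points $x_i$ are $\gamma$-shattered if there are thresholds $r_i$ such that every pattern of constraints $\phi(x_i)\ge r_i+\gamma$ or $\phi(x_i)\le r_i-\gamma$ is met by some $\phi\in\mathcal F$.

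**Definition 2.1 (Sequential Evaluator).** An evaluator with $s$ slots receives a sample $S\sim(q^\star)^m$ and then models $q_1,\dots,q_n$, one at a time. Let $A_0=\emptyset$. At time $t$ it chooses a *retained set* $A_t\subseteq A_{t-1}\cup\{t\}$ with $|A_t|\le s$, and a *champion* $a_t\in A_t$. These choices may depend on $S$, on $q_1,\dots,q_t$, and on a random seed.

The evaluator is *pairwise* if $s=1$ and its decision at time $t$ depends only on $t$, $S$, the seed, and the two distributions $q_{a_{t-1}}$ and $q_t$.

Thus a general evaluator may remember discarded models, but it can never name one as champion again.

**Definition 2.2 (Optimal Factor).** A factor $c\ge1$ is *achievable* if for all $\varepsilon,\delta\in(0,1)$ there are a sample size $m$ and an evaluator with the following property. For every $q^\star$ and every fixed stream $q_1,\dots,q_n$, with probability at least $1-\delta$,
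$$d_{\mathcal F}(q_{a_t},q^\star)\le c\cdot\min_{j\le t}d_{\mathcal F}(q_j,q^\star)+\varepsilon\qquad\text{for all }t\le n.$$
Let $c_{\mathcal F}(n,s)$ be the infimum of the factors achievable with $s$ slots. Define $c^{\rm pair}_{\mathcal F}(n)$ in the same way for pairwise evaluators.

We assume $n\ge 2$ throughout. For $n=2$, this definition is weak evaluability. If $d_{\mathcal F}$ is estimable, all these factors equal 1, since one can keep the model with the smallest estimate.

Our answers involve the sequence
$$\rho_0=1,\qquad \rho_{r+1}=2+\sqrt{\rho_r}.$$
By the half-angle formula, $\rho_r=4\cos^2\big(\pi/(3\cdot2^r)\big)$. The sequence begins $1,\ 3,\ 2+\sqrt3$ and increases to 4.

## 3 Evaluation With One Slot

We first consider evaluators that keep a single model. Section 3.1 treats pairwise evaluators, and Section 3.2 shows what is gained by remembering discarded models.

### 3.1 Repeated Pairwise Comparisons

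One might hope to stop errors from compounding by strongly favoring the incumbent. This lowers the base of the exponential from 3 to 2, and no rule does better.

**Theorem 3.1.** *If $d_{\mathcal F}$ is not estimable, then $2^{n-1}\le c^{\rm pair}_{\mathcal F}(n)\le 2^n-1$.*

**Proof Sketch.** Suppose that the champion's error is concentrated on a small hidden set. The challenger corrects the right total amount of mass, but spreads the correction over a much larger set. The sample then looks as if it came from the challenger, so the evaluator must promote it. Yet the challenger keeps nearly all of the old error and adds a new error of the same size. This step can be repeated.

### 3.2 Using Discarded Models as Tests

For each pair $i\ne j$, choose a test $\phi_{ij}=\phi_{ji}$ that nearly attains $d_{\mathcal F}(q_i,q_j)$. Let $\hat q$ be the empirical distribution of $S$. Up to a small additive padding, the score of model $i$ at time $t$ is
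$$W_i(t)=\max_{j\le t,\ j\ne i}|q_i(\phi_{ij})-\hat q(\phi_{ij})|.$$
The one-slot rule promotes challenger $t$ over champion $a$ exactly when
$$W_a(t)>\sqrt{\rho_{t-2}}\;W_t(t).$$
With $s$ slots, we apply the same rule to batches of $s$ challengers.

**Theorem 3.2.** *For every $\mathcal F$, $n$ and $s$, the factor $\rho_{\lceil (n-1)/s\rceil}$ is achievable with $O(\varepsilon^{-2}\log(n/\delta))$ samples.*

The same proof gives factor 4 for the constant threshold 2. For one slot, the theorem is exactly tight.

**Theorem 3.3.** *If $d_{\mathcal F}$ is not estimable, then*
$$c_{\mathcal F}(n,1)=\rho_{n-1}=4\cos^2\frac{\pi}{3\cdot2^{n-1}}.$$
*Consequently, for every bounded IPM, $\sup_n c_{\mathcal F}(n,1)$ is either 1 or 4.*

**Proof Sketch.** Suppose the champion appears to be at distance $\rho$ from the ground truth, and a discarded model appears to be at distance 1. Present a challenger that appears to be at distance $\sqrt\rho$. The data cannot distinguish two ground truths. Under the first, the challenger is at distance $\sqrt\rho$ and the champion is at $\rho+2\sqrt\rho$. Under the second, the discarded model is at distance 1 and the challenger is at $\sqrt\rho+2$. Either decision can therefore cost a factor $2+\sqrt\rho$. We nest the hidden perturbations so that the same dilemma arises at every step.

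For TV, the optimal rule does not need to store the discarded models themselves.

**Proposition 3.4.** *For TV, Theorem 3.2 holds even if all that is kept of a discarded model is a list of $O(\varepsilon^{-2}\log(n/\delta))$ points and the probabilities it assigns to them. Each model is accessed only on arrival, through samples and probability queries.*

## 4 Evaluation With Many Slots

We now ask whether extra slots recover the factor 3. They do so only when the evaluator can see the whole stream before discarding anything.

**Proposition 4.1.** *Suppose $d_{\mathcal F}$ is not estimable. If $n\le s+1$, then $c_{\mathcal F}(n,s)=3$. If $n\ge s+2$, then $c_{\mathcal F}(n,s)\ge2+\sqrt3$, with equality when $n\le 2s+1$.*

On long streams, the optimal factor therefore lies between $2+\sqrt3$ and 4. We show that both ends of this interval occur as limits for natural metrics.

### 4.1 Coordinate Tests

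Let $\mathcal X$ be the set of binary sequences with finitely many ones, and let $\mathcal F_{\rm coord}$ consist of the maps $x\mapsto x_i$. If $x$ records which features occur in a document, this IPM is the largest error in the frequency of any feature.

**Theorem 4.2.** *With $r=\lceil (n-1)/s\rceil$,*
$$4-2^{1-r}\le c_{\mathcal F_{\rm coord}}(n,s)\le 4-4^{1-r}.$$
*In particular, $\sup_n c_{\mathcal F_{\rm coord}}(n,s)=4$ for every $s$.*

**Proof Sketch.** The adversary presents groups of equally good models, with each group large enough to fill the slots. After each group, it makes the retained members worse and leaves the discarded members unchanged. To hold on to an old model, the evaluator must discard a member of the next group. That member may turn out to be four times better than the old model.

### 4.2 Total Variation Distance

For TV, an adversary has less freedom to harm some models while sparing others. An evaluator can exploit this.

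**Theorem 4.3.** *For all $s\ge2$ and $n\ge s+2$,*
$$2+\sqrt3\le c_{\rm TV}(n,s)\le 1+(1+\sqrt3)\,3^{1/(s-1)}.$$
*The upper bound is achieved with $O(\varepsilon^{-2}\log(n/\delta))+\mathrm{poly}(1/\varepsilon)$ samples. In particular, $\lim_{s\to\infty}\sup_n c_{\rm TV}(n,s)=2+\sqrt3$.*

**Proof Sketch.** The evaluator maintains a geometric grid of error levels. For each level, it keeps the most recent representative that appeared to meet that level. Only $s$ levels matter at any time.

Suppose no retained model is a safe champion. Then there is a chain of models, each of which refutes the representative for the previous model's level. We represent TV as a squared Hilbert distance and measure how much of the ground truth is left unexplained by the chain so far. Each refutation requires this quantity to be large, and also shrinks it by a constant factor. The chain must therefore end.

**Discussion.** Discarded models matter in two ways. As sources of tests, they reduce the loss from exponential to 4. As possible outputs, they account for the remaining gap between 4 and 3. For TV, the first and much larger benefit requires only short logs of samples and likelihoods.

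## 5 Open Questions

**A Fixed Number of Slots for TV.** We determine $\sup_n c_{\rm TV}(n,s)$ for $s=1$ and in the limit $s\to\infty$, but not for fixed $s\ge2$. Our upper bound falls below 4 at $s=13$. Do two slots already help, and does some finite $s$ attain $2+\sqrt3$? The evaluator of Theorem 4.3 also uses full descriptions of discarded models, and we do not know whether logs suffice.

**Constant Failure Probability.** As in the definition of weak evaluability, our factors must hold for every $\delta$. The lower bounds choose $\delta$ small in terms of $n$. The optimal factors for fixed $\delta$, or in expectation, may be smaller.

**Other IPMs.** Which values in $[2+\sqrt3,4]$ can $\lim_s\sup_n c_{\mathcal F}(n,s)$ take, and what property of $\mathcal F$ determines the value?

## A Proofs From Section 3

### A.1 Upper Bounds

Fix $\eta>0$. For every unordered pair of distributions, fix a test that attains their distance up to $\eta$. Let $\phi_{ij}$ be the test for $\{q_i,q_j\}$, and put
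$$w_{ij}=|q_i(\phi_{ij})-\hat q(\phi_{ij})|+\eta,\qquad D_i=d_{\mathcal F}(q_i,q^\star)+3\eta,\qquad \Delta_t=\min_{j\le t}D_j.$$
By Hoeffding's inequality and a union bound, $m=O(\eta^{-2}\log(n/\delta))$ samples ensure that, with probability at least $1-\delta$, $|\hat q(\phi_{ij})-q^\star(\phi_{ij})|\le\eta$ for all pairs. Also $d_{\mathcal F}(q_i,q_j)\le w_{ij}+w_{ji}$. On this event, for all $i\ne j$,
$$w_{ij}\le D_i\qquad\text{and}\qquad D_i\le D_j+w_{ij}+w_{ji}.\tag{1}$$
To achieve factor $c$, it suffices to deduce $D_{a_t}\le c\Delta_t$ from (1) and take $\eta=\varepsilon/(3c)$.

**Proof of Theorem 3.1, upper bound.** Let $c=2^t-1$ and assume inductively that $a=a_t$ satisfies $D_a\le c\Delta_t$. Promote $j=t+1$ if and only if $w_{aj}>c\,w_{ja}$.

If $\Delta_{t+1}=D_j$, then promoting is optimal, and not promoting gives
$$D_a\le D_j+(1+c)w_{ja}\le(2+c)\Delta_{t+1}.$$
If $\Delta_{t+1}=\Delta_t$, then not promoting preserves the factor $c$, and promoting gives
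$$D_j\le D_a+(1+1/c)w_{aj}\le(2c+1)\Delta_{t+1}.$$
In every case the factor is at most $2c+1=2^{t+1}-1$. ∎

**Proof of Theorem 3.2.** Let $W_i(t)=\max_{j\le t,\,j\ne i}w_{ij}$. Applying (1) with $j$ a best model at time $t\ge 2$ gives
$$W_i(t)\le D_i\le W_i(t)+2\Delta_t\qquad(i\le t).\tag{2}$$
The second inequality is immediate if $i$ is itself a best model.

Split the times $2,\dots,n$ into consecutive batches of size $s$, the last possibly shorter. Let $a$ be the champion at the end of batch $k$, with $a=1$ for $k=0$. At a time $t$ in batch $k+1$, let $b$ minimize $W_b(t)$ among the models of that batch seen so far. Name $b$ if $W_a(t)>\sqrt{\rho_k}\,W_b(t)$, and name $a$ otherwise. Before the batch ends, retain $a$ and all models of the batch. At its last step, retain only the champion. This uses at most $s$ slots.

We show by induction that $D_{a_t}\le\rho_{k+1}\Delta_t$ throughout batch $k+1$.

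- Suppose a best model at time $t$ lies in the current batch. Then $W_b(t)\le\Delta_t$, so the named model has score at most $\sqrt{\rho_k}\,\Delta_t$.
- Otherwise, induction gives $D_a\le\rho_k\Delta_t$. If $a$ is named, we are done. If $b$ is named, then $W_b(t)<D_a/\sqrt{\rho_k}\le\sqrt{\rho_k}\,\Delta_t$.

By (2), a score of at most $\sqrt{\rho_k}\,\Delta_t$ implies $D_{a_t}\le(2+\sqrt{\rho_k})\Delta_t=\rho_{k+1}\Delta_t$. ∎

**Proof of Proposition 3.4.** When $q_i$ arrives, draw $m$ points from it, and record its probabilities at these points and at the points of $S$. For $i<j$, the set $E=\{x:q_j(x)<q_i(x)\}$ attains ${\rm TV}(q_i,q_j)$, and
$$q_i(E)=\mathbb E_{q_i}[\mathbf 1_E],\qquad q_j(E)=\mathbb E_{q_i}[\mathbf 1_E\,q_j/q_i].$$
Both integrands lie in $[0,1]$. Querying $q_j$ on the log of $q_i$ therefore gives $\hat q(E)$ exactly. With the stated sample size, it also gives $q_i(E)$ and $q_j(E)$ to within $\eta$, for all pairs at once with high probability.

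Define $w_{ij}$ and $w_{ji}$ from these estimates. The paddings $\eta$ and $3\eta$ absorb the new errors, so (1) still holds. The proof of Theorem 3.2 used nothing else. ∎

### A.2 Tools for Lower Bounds

For $f\in\mathbb R^N$, write $|f|_1=\frac1N\sum_i|f_i|$.

**Lemma A.1.** *Suppose $d_{\mathcal F}$ is not estimable. For every $\eta>0$ there is $\alpha>0$ such that, for every $N$, there are distributions $\mu_1^\pm,\dots,\mu_N^\pm$ for which*
$$Q(f)=\frac1N\sum_{i=1}^N\big(f_i\mu_i^++(1-f_i)\mu_i^-\big)$$
*satisfies $\alpha|f-g|_1\le d_{\mathcal F}(Q(f),Q(g))\le(1+\eta)\alpha|f-g|_1$ for all $f,g\in[0,1]^N$.*

*Proof.* Let $\mathcal W$ be the set of differences of two distributions. It is convex and symmetric. Write $\|\nu\|_{\mathcal F}=\sup_{\phi\in\mathcal F}|\nu(\phi)|$. Call $a$ *admissible* if for every $N$ there are $\nu_1,\dots,\nu_N\in\mathcal W$ such that
$$\Big\|\sum_i c_i\nu_i\Big\|_{\mathcal F}\ge a\sum_i|c_i|\qquad\text{for all }c\in\mathbb R^N.$$
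Let $\alpha^*\le1$ be the supremum of the admissible numbers.

For some $\gamma>0$, the class $\mathcal F$ $\gamma$-shatters arbitrarily large sets. A large enough shattered set contains $2N$ points $x_i,x_i'$ whose thresholds all lie in one interval of length $\gamma$. The measures $\nu_i=\delta_{x_i}-\delta_{x'_i}$ show that $\gamma$ is admissible. Hence $\alpha^*>0$.

Choose $\alpha$ with $\alpha<\alpha^*<(1+\eta)\alpha$. Since $(1+\eta)\alpha$ is not admissible, there is $N_0$ such that any $N_0$ elements of $\mathcal W$ have a combination with $\sum|c_i|=1$ and norm below $(1+\eta)\alpha$. Take $NN_0$ elements witnessing that $\alpha$ is admissible. Split them into $N$ blocks of size $N_0$, and form such a combination in each block.

The $N$ combinations lie in $\mathcal W$, so we may write them as $\mu_i^+-\mu_i^-$. They inherit the lower bound $\alpha$, and the triangle inequality gives the upper bound. ∎

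**Lemma A.2.** *Divide the coordinates into $M$ groups of equal size. Let $f$ be random, with independent restrictions to the groups and with mean $g$. Then ${\rm TV}\big(\mathbb E[Q(f)^m],\,Q(g)^m\big)\le m^2/M$.*

*Proof.* A draw from $Q(f)$ picks a uniform coordinate $i$ and then a point whose law is affine in $f_i$. With probability at least $1-m^2/M$, the $m$ chosen coordinates lie in distinct groups. Given any such choice, independence makes the two laws equal. ∎

**The adversary game.** An adversary maintains a *nominal distance* $L_j>0$ for each model presented so far. The move ${\rm Add}(y)$ presents a new model $t$ with $L_t=y$, and we call $y_t=y$ its *weight*. The evaluator responds with $(A_t,a_t)$. The adversary also has *silent* moves, specified below, which increase nominal distances and receive no response.

A *strategy* is a finite tree of moves that branches on the responses and has at most $n$ Add moves per play. It *forces* $c$ if every play ends with $L_{a_t}\ge c\min_jL_j$.

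A strategy is *realizable* for $\mathcal F$ if for every $\eta\in(0,1)$ there is $\sigma>0$ with the following property. For all $m$ and $\xi>0$, one can attach to each move a random tuple $(q^\star,q_1,\dots,q_t)$, describing the position after that move, such that:

- **(a)** With probability at least $1-\xi$, we have $|d_{\mathcal F}(q_j,q^\star)-\sigma L_j|\le\eta\sigma L_j$ for all $j\le t$.
- **(b)** If $t$ models are present between two consecutive moves, then the laws of $(q_1,\dots,q_t,S)$ under their two tuples are within $\xi$ in TV. Here $S\sim(q^\star)^m$.

**Lemma A.3.** *If a strategy forces $c$ and is realizable for $\mathcal F$, then $c_{\mathcal F}(n,s)\ge c$.*

*Proof.* Let $c'$ be achievable, let $h$ be the depth of the tree, and let $L_{\min}$ be its smallest nominal distance. Fix $\eta$ and the corresponding $\sigma$. Set
$$\pi=(n2^n)^{-n},\qquad\delta=\pi/3,\qquad\varepsilon=\eta\sigma L_{\min}.$$
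Take an evaluator for these parameters, with sample size $m$. Realize the strategy with $\xi=\pi/(3h+3)$.

Walk down the tree, tracking the probability that the evaluator's responses are those on the path so far. This event is determined by the models presented, the sample and the seed. By (b), each move lowers its probability by at most $\xi$. After each Add, follow the most likely of the at most $n2^n$ responses. At the end of the play, the event has probability at least $\pi-h\xi>\delta+\xi$.

The evaluator's guarantee holds for each fixed value of the last tuple, with the stream extended arbitrarily to length $n$. So with positive probability the responses follow the path, (a) holds, and the guarantee holds. This gives $(1-\eta)c\le(1+\eta)c'+\eta$. Now let $\eta\to0$. ∎

Our first silent move is ${\rm Favor}(j)$, for a model $j$ already presented. In a play of Add and Favor moves, the nominal distances are
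$$L_i=y_i+\sum_{j}2y_j,\tag{3}$$
where the sum is over the models $j\ne i$ that have been favored at least once since $i$ arrived.

**Lemma A.4.** *Every strategy consisting of Add and Favor moves is realizable for every non-estimable IPM.*

*Proof.* Let $h$ be the depth of the tree and let $\kappa=\eta/2$. Allocate a block of $N$ coordinates to each Add move in the tree. At each coordinate, independently, run the martingale that starts at $Z_0=1$ and has $Z_{k+1}=Z_k/\kappa$ with probability $\kappa$ and $Z_{k+1}=0$ otherwise. Then
$$\mathbb EZ_k=1,\qquad \mathbb E|Z_{k'}-Z_k|=2(1-\kappa^{k'-k})\quad(k<k').\tag{4}$$

Let $\theta$ be $\kappa^h$ divided by the largest weight in the tree. On the block of a move ${\rm Add}(y)$, the current *truth vector* equals $\theta yZ_k$. Here $k$ is the number of times that model has been favored in the current play, and $k=0$ if it has not been presented. A new model's vector is the current truth vector with the model's own block set to zero. All entries lie in $[0,1]$. We turn vectors into distributions by Lemma A.1, applied with parameter $\eta/2$.

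Let $B$ be the number of blocks. By (3), (4) and the law of large numbers, as $N\to\infty$ the $|\cdot|_1$ distance from model $i$ to the truth converges to a number between $(1-\kappa)\theta L_i/B$ and $\theta L_i/B$. So (a) holds for large $N$ with $\sigma=\alpha\theta/B$.

An Add move changes neither the truth nor the earlier models. For a Favor move, condition on all the martingales up to their current levels. This fixes the models presented so far. The new truth vector then has independent coordinates, and its mean is the old truth vector. Lemma A.2 gives (b) for large $N$. ∎

### A.3 Lower Bounds

**Proof of Theorem 3.1, lower bound.** Fix an integer $k\ge2$. We construct a finite set $\Omega$, functions $g,f_1,\dots,f_n:\Omega\to[0,1]$, and partitions $\Pi_2,\dots,\Pi_n$ of $\Omega$ with two properties:

1. On each part of $\Pi_t$, the function $f_{t-1}$ is constant and $f_t$ equals the average of $g$.
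2. $\sum_\omega|g(\omega)-f_t(\omega)|=(2-2/k)^{t-1}$.

Start with a single point, where $g=1$ and $f_1=0$. At step $t$, adjoin $k-1$ new points for each existing point $\omega$. On these points, set all of $g,f_1,\dots,f_{t-1}$ equal to $f_{t-1}(\omega)$, and make the points singletons in the earlier partitions. This preserves both properties for earlier indices.

Let $\omega$ and its new points form a part of $\Pi_t$, and define $f_t$ on this part by averaging $g$. If $e=|g(\omega)-f_{t-1}(\omega)|$, the part contributes $(2-2/k)e$ to $\sum|g-f_t|$ and $e$ to $\sum|f_t-f_{t-1}|$. This proves property 2 and shows that $\sum|f_t-f_{t-1}|\ge1$.

Let $c$ be achievable by pairwise evaluators. Fix $\eta\in(0,1)$ and take $\alpha$ from Lemma A.1. Take an evaluator for $\varepsilon=\eta\alpha/|\Omega|$ and $\delta=1/(4n)$, with sample size $m$. Form $N\ge4nm^2$ copies of $\Omega$, and permute each copy independently and uniformly at random. Let $q^\star,q_1,\dots,q_n$ be the images under $Q$ of the permuted functions $g,f_1,\dots,f_n$.

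Fix $t\ge 2$, and condition on the permuted $f_{t-1}$, $f_t$ and $\Pi_t$. The copies remain independent. By symmetry within each part, the permuted $g$ has conditional mean equal to the permuted $f_t$. By Lemma A.2, the law of $(q_{t-1},q_t,S)$ is within $m^2/N$ of the law obtained by drawing $S$ from $q_t$.

When $S$ is drawn from $q_t$, the rule at time $t$ must promote $q_t$ over $q_{t-1}$ with probability at least $1-\delta$. To see this, take ground truth $q_t$ and a stream that begins with $t-1$ copies of $q_{t-1}$ followed by $q_t$. Keeping the champion would violate the guarantee, since $d_{\mathcal F}(q_{t-1},q_t)\ge\alpha/|\Omega|>\varepsilon$.

Hence on our stream every challenger is promoted with probability at least $1-n(\delta+m^2/N)\ge1/2>\delta$. Comparing $q_n$ with $q_1$ in the guarantee gives
$$(2-2/k)^{n-1}\le(1+\eta)c+\eta.$$
Let $\eta\to0$ and $k\to\infty$. ∎

**Proof of Theorem 3.3.** The upper bound is Theorem 3.2. By Lemmas A.3 and A.4, it suffices to force $\rho_{n-1}$ with Add and Favor moves.

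We maintain the following invariant. After $k+1$ models, there is a model $J$ with $L_J=y_J$ such that the champion has nominal distance at least $\rho_ky_J$. The move ${\rm Add}(1)$ establishes this for $k=0$. Given the invariant for $k$, play ${\rm Add}(y)$ with $y=\sqrt{\rho_k}\,y_J$.

- If the new model is promoted, play ${\rm Favor}(J)$. The new champion is then at $y+2y_J=\rho_{k+1}y_J$, and $L_J$ is unchanged.
- Otherwise, favor the new model and let it become $J$. It stays at $y$, and the champion is at distance at least $\sqrt{\rho_k}\,y+2y=\rho_{k+1}y$.

In both cases the invariant holds for $k+1$. ∎

## B Proofs From Section 4

**Proof of Proposition 4.1.** The upper bounds follow from Theorem 3.2. For the lower bounds we use Lemmas A.3 and A.4. To force 3, play ${\rm Add}(1)$ twice and favor the model that is not the champion.

If $n\ge s+2$, play ${\rm Add}(1)$ a total of $s+1$ times. Some model $J$ has been discarded. Play ${\rm Favor}(J)$, which puts every retained model at 3, and then play ${\rm Add}(\sqrt3)$.

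- If the new model is named, favor $J$ again. The champion is at $2+\sqrt3$ and $J$ is at 1.
- Otherwise, favor the new model. The champion is at $3+2\sqrt3$ and the new model is at $\sqrt3$.

Both ratios equal $2+\sqrt3$. ∎

### B.1 Proof of Theorem 4.2

We extend the game with nominal distances between models. When model $t$ is presented by ${\rm Add}(y)$, set $d_{tj}=d_{jt}=y+L_j$ for every $j<t$, and $d_{tt}=0$. These numbers never change. The silent move *Raise* replaces $L$ by any $L'\ge L$ that satisfies $|L'_i-L'_j|\le d_{ij}$ for all $i,j$. By induction, the models together with a *truth point* at distances $L$ always form a metric space.

**Lemma B.1.** *Every strategy consisting of Add and Raise moves is realizable for $\mathcal F_{\rm coord}$.*

*Proof.* We first place all the plays in one finite metric space $\mathcal Z$. Start with an initial truth point and process the moves of the tree, parents before children.

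- A move ${\rm Add}(y)$, made when the truth point is $p$, creates a model point $u$ with ${\rm dist}(u,w)=y+{\rm dist}(p,w)$ for every existing point $w$.
- A Raise to $L'$ creates a truth point $p'$ with ${\rm dist}(p',w)=\min_j\big(L'_j+{\rm dist}(u_j,w)\big)$, where the $u_j$ are the model points of that play.

The inequalities $|L'_i-L'_j|\le d_{ij}\le L'_i+L'_j$ imply that the second extension satisfies the triangle inequality and has ${\rm dist}(p',u_j)=L'_j$. Put $\sigma=1/(2\,{\rm diam}\,\mathcal Z)$ and
$$g(w)=\big(\tfrac14+\sigma\,{\rm dist}(w,w')\big)_{w'\in\mathcal Z}\in[\tfrac14,\tfrac34]^{\mathcal Z}.$$
Then $\|g(w)-g(w')\|_\infty=\sigma\,{\rm dist}(w,w')$.

All our distributions are products of finitely many Bernoulli variables, so the IPM is the $\ell_\infty$ distance between mean vectors. Let $h$ be the depth of the tree. Arrange the coordinates into cells of size $|\mathcal Z|$, indexed by $[N_1]\times\dots\times[N_h]$. Draw a secret index $(i_1^*,\dots,i_h^*)$ uniformly. The *depth* of a cell is the length of the longest common prefix of its index and the secret.

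Consider a play with successive truth points $p_0,p_1,\dots$.

- After $k$ raises, the ground truth has mean $g(p_{\min(e,k)})$ on cells of depth $e$.
- A model $u$ presented after exactly $k$ raises has mean $g(u)$ on cells of depth at least $k$, and mean $g(p_e)$ on cells of depth $e<k$.

After $k'\ge k$ raises, the distance from this model to the ground truth is $\sigma\max_{k\le e\le k'}{\rm dist}(u,p_e)$. Nominal distances only increase, so this equals $\sigma$ times the current nominal distance. Thus (a) holds exactly.

Property (b) is immediate for Add moves. For raise number $k+1$, condition on $i_1^*,\dots,i_k^*$. This fixes the old ground truth and all models presented so far. The raise changes the means on one of $N_{k+1}$ disjoint sets of coordinates, chosen uniformly. Each of these sets has size $M=|\mathcal Z|N_{k+2}\cdots N_h$.

Under the old ground truth, the likelihood ratio of the sample is therefore an average of $N_{k+1}$ independent variables, each with mean 1 and bounded by $3^{mM}$. By Cauchy–Schwarz, the two laws are within $3^{mM}/\sqrt{N_{k+1}}$ in TV. Choosing $N_h,N_{h-1},\dots,N_1$ large enough, in that order, gives (b). ∎

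**Proof of Theorem 4.2.** Since $\sin x\ge3x/\pi$ on $[0,\pi/6]$, we have $\rho_r\le4-4^{1-r}$. Theorem 3.2 gives the upper bound.

For the lower bound we use Lemmas A.3 and B.1. If $r=1$, play ${\rm Add}(1)$ twice and raise the champion to 3. Now let $r\ge2$, so that $n\ge(r-1)s+2$. Put $x_k=2-2^{1-k}$. Then $x_1=1$ and $x_k+2=2x_{k+1}$.

Present $r$ groups of models, where every model in group $k$ has weight $x_k$. Group 1 has $s+1$ models, group $r$ has one, and each other group has $s$. At the end of each group $k<r$, raise its retained members to $x_k+2$. This move is legal: a raised model $i$ and any other model $j$ whose distance is unchanged satisfy $d_{ij}=x_k+L_j$ and $L_j\ge1$, so $|x_k+2-L_j|\le d_{ij}$. At least one member of group 1 is not raised and stays at 1.

Let $a$ be the final champion. If $a$ is the model of group $r$, raise it to $x_r+2=4-2^{1-r}$. This is legal by the same calculation, and it forces the required ratio.

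Otherwise $a$ belongs to a group $k<r$. It was raised to $x_k+2$ and occupied a slot throughout group $k+1$. Hence some member $j$ of group $k+1$ has not been raised. For this model,
$$L_j=x_{k+1},\qquad d_{aj}=x_{k+1}+(x_k+2)=3x_{k+1}.$$
Raise to $L'_i=d_{ij}+L_j$ for all $i$, which is legal by the triangle inequality. Then $L'_a=4L'_j$. ∎

### B.2 Proof of Theorem 4.3

TV is not estimable (Aiyer et al., 2026a), so the lower bound follows from Proposition 4.1. For the upper bound, set
$$z=\sqrt3,\qquad \beta=3^{1/(s-1)},\qquad \mathcal G=\{\beta^k:k\in\mathbb Z\},\qquad R=19.$$
Let $\eta>0$ be small, with $1/\eta$ an integer. Write $\|f\|=\frac12\sum_x|f(x)|$ and $d_{ij}=\|q_i-q_j\|$.

**Step 1: Observable distances.** For nonempty $I\subseteq[n]$ with $|I|\le R$, let $\mathcal P_I$ be the partition of $\mathcal X$ generated by the sets
$$\{x:q_a(x)>u\,q_b(x)\},\qquad a,b\in I,\quad u\in\{0,\eta,2\eta,\dots,1\}.$$
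It has at most $(2+1/\eta)^{R^2}$ cells, and enlarging $I$ refines it. Put $\|f\|_I=\frac12\sum_{C\in\mathcal P_I}|f(C)|$, where $f(C)=\sum_{x\in C}f(x)$.

On each cell, the ordering of the values $q_a(x)$, $a\in I$, is constant. Call a cell *null* if all these values vanish on it. Every other cell $C$ has an index $a(C)\in I$ whose model is positive and largest throughout $C$. On such a cell, each ratio $q_a/q_{a(C)}$ varies by at most $\eta$.

**Lemma B.2.** *Suppose a summable function $f$ is nonnegative on the null cell, and $f/q_{a(C)}$ varies by at most $2R\eta$ on every other cell $C$. Then $\|f\|\le\|f\|_I+R^2\eta$.*

*Proof.* If $f$ does not change sign on $C$, then $\sum_{x\in C}|f(x)|=|f(C)|$. If it does, then $|f|\le2R\eta\,q_{a(C)}$ on $C$. Finally, $\sum_Cq_{a(C)}(C)\le R$. ∎

For $j\le t$, define
$$r_j(t)=R^2\eta+\max_{I\subseteq[t],\ 1\le |I|\le R}\|q_j-\hat q\|_I,$$
and let $L_j(t)$ be $r_j(t)$ rounded up to $\mathcal G$. Both quantities are nondecreasing in $t$. For $i,j\le t$,
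$$d_{ij}\le L_i(t)+L_j(t),\qquad r_i(t)\le d_{ij}+r_j(t).\tag{5}$$
The first inequality holds because $\{q_i>q_j\}$ is a union of cells of $\mathcal P_{\{i,j\}}$.

Apply Hoeffding's inequality to every union of cells of every $\mathcal P_I$. With
$$m=O\Big(\eta^{-2}\big((2+1/\eta)^{R^2}+\log(n/\delta)\big)\Big)$$
samples, with probability at least $1-\delta$ we have $\|\hat q-q^\star\|_I\le\eta$ for all $I$. On this event,
$$L_j(t)\le\beta\|q_j-q^\star\|+O(\eta)\qquad\text{for all }j\le t\le n.$$

Say that $i$ *covers* $j$ at time $t$ if $d_{ij}\le(1+z)L_j(t)$. If $i$ covers every $j\le t$, the triangle inequality gives
$$\|q_i-q^\star\|\le\big(1+(1+z)\beta\big)\min_{j\le t}\|q_j-q^\star\|+O(\eta).$$
With $\eta=\Theta(\varepsilon)$, this is the required guarantee. It remains to retain, at every time, a model that covers all models seen so far. The rest of the argument is deterministic.

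**Step 2: The retained set.** At time $t$, let $b_t$ minimize $L_j(t)$ over $j\in A_{t-1}\cup\{t\}$. Put
$$y_t=L_{b_t}(t),\qquad\lambda_t=\min_{j\le t}L_j(t).$$
For $\theta\in\mathcal G$ with $\theta\ge\lambda_t$, let $T_t(\theta)$ be the last time $\tau\le t$ with $y_\tau\le\theta$. Since $y_j\le L_j(j)\le L_j(t)$, this time exists, and
$$j\le t\ \text{ and }\ L_j(t)\le\theta\quad\Longrightarrow\quad j\le T_t(\theta).\tag{6}$$
The evaluator retains
$$A_t=\{b_{T_t(\theta)}:\theta\in\mathcal G,\ \theta\ge\lambda_t\}.$$

We first check that $A_t\subseteq A_{t-1}\cup\{t\}$. If $T_t(\theta)=t$, then $b_t\in A_{t-1}\cup\{t\}$ by definition. If $T_t(\theta)<t$, then by (6) the minimum $\lambda_t$ is attained at some $j<t$. Hence $\theta\ge\lambda_{t-1}$ and $b_{T_t(\theta)}=b_{T_{t-1}(\theta)}\in A_{t-1}$.

Next we show that $y_t\le3\lambda_t$. Let $T=T_t(\lambda_t)$. There is nothing to prove if $T=t$. Otherwise $b_T\in A_{t-1}$, and a model $j$ attaining $\lambda_t$ has $j\le T$ by (6). Applying (5) at time $T$ gives $d_{b_Tj}\le2\lambda_t$. Applying it at time $t$ then gives $r_{b_T}(t)\le3\lambda_t$. Since $3\lambda_t\in\mathcal G$, we obtain $y_t\le L_{b_T}(t)\le3\lambda_t$.

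Thus $T_t(\theta)=t$ for all $\theta\ge3\lambda_t$. The interval $[\lambda_t,3\lambda_t]$ contains exactly $s$ grid points, so $|A_t|\le s$.

**Step 3: A chain of uncovered models.** Fix $t$ and write $\lambda=\lambda_t$. Suppose, for a contradiction, that no member of $A_t$ covers all $j\le t$. Let $J_0$ attain $\lambda$. For $i=0,\dots,8$, define
$$\ell_i=L_{J_i}(t),\qquad \tau_i=T_t(\ell_i),\qquad B_i=b_{\tau_i}\in A_t,$$
and let $J_{i+1}\le t$ be a model that $B_i$ does not cover. Also put $\ell_9=L_{J_9}(t)$. Then
$$d_{B_iJ_{i+1}}>(1+z)\ell_{i+1}.\tag{7}$$

We claim that
$$\ell_i\le z\lambda\quad\Longrightarrow\quad\ell_{i+1}>\ell_i.\tag{8}$$
Otherwise (6) would give $J_{i+1}\le\tau_i$. Then (5) at time $\tau_i$ would give $d_{B_iJ_{i+1}}\le\ell_i+\ell_{i+1}\le(1+z)\ell_{i+1}$, contradicting (7).

Let $I_i=\{J_0,B_0,\dots,J_i,B_i\}$ and $I=I_8\cup\{J_9\}$, so that $|I|\le R$. If $\ell_0\le\dots\le\ell_i$, then $\tau_0\le\dots\le\tau_i$, and (6) gives $I_i\subseteq[\tau_i]$. In that case
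$$\|q_{B_i}-\hat q\|_{I_i}+R^2\eta\le y_{\tau_i}\le\ell_i.\tag{9}$$

Let $p$ be the distribution that gives each cell $C\in\mathcal P_I$ the mass $\hat q(C)$, spread in proportion to $q_{a(C)}$. On the null cell, let $p=\hat q$. Lemma B.2 gives
$$\|p-q_{J_i}\|\le\ell_i\qquad(0\le i\le9).\tag{10}$$

**Step 4: Projections in Hilbert space.** Equip $\mathcal X\times(0,\infty)$ with one half of the product of counting measure and Lebesgue measure. For a distribution $q$, let $\Phi_q(x,u)=\mathbf 1[u\le q(x)]$. Then
$$\|\Phi_q-\Phi_{q'}\|_2^2=\int|\Phi_q-\Phi_{q'}|=\|q-q'\|.$$

Consider the finite partition generated by the sets $C\times(0,\infty)$, $C\in\mathcal P_{I_i}$, and the supports of $\Phi_{q_a}$, $a\in I_i$. Let $H_i$ be the space of square-integrable functions that are constant on its atoms. Then $H_0\subseteq\dots\subseteq H_8$. Let $h_i$ be the orthogonal projection of $\Phi_p$ onto $H_i$, and put
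$$v_i=\|\Phi_p-h_i\|_2^2.$$

**Lemma B.3.** *Suppose $\ell_0\le\dots\le\ell_i$, where $i\le 8$. Then*
$$z\ell_{i+1}<\ell_i+2v_i.\tag{11}$$
*If $i\le7$, then also*
$$v_{i+1}\le\frac z2\,v_i-(2-z)\ell_{i+1}+\Big(z-\frac32\Big)\ell_i.\tag{12}$$

*Proof.* Write $h=h_i$, $v=v_i$ and $\chi=\Phi_{q_{J_{i+1}}}$. On each atom of finite measure, $h$ is the average of $\Phi_p$. On each atom of infinite measure, $h=0$. So $0\le h\le1$ and $\zeta:=\int(\Phi_p-h)\ge0$. Since $\Phi_p$ is binary and $\int\Phi_ph=\int h^2$,
$$v=\zeta+\int h(1-h),\qquad\int|\Phi_p-h|=2v-\zeta.\tag{13}$$

Let $\bar p(x)=\int_0^\infty h(x,u)\,du$. Every $C\in\mathcal P_{I_i}$ satisfies $\bar p(C)\le p(C)=\hat q(C)$. Hence $\|\bar p-\hat q\|_{I_i}=\zeta$.

Above such a cell $C$, the atoms of finite measure are the layers between consecutive functions in the ordered list consisting of $0$ and the $q_a$, $a\in I_i$. So on $C$, the function $\bar p$ is a linear combination of these models with coefficients in $[-1,1]$. Lemma B.2 therefore applies to $q_{B_i}-\bar p$. Together with (9), it gives
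$$\|q_{B_i}-\bar p\|\le\ell_i+\zeta.$$
Also $\|\bar p-q_{J_{i+1}}\|\le\int|h-\chi|$. Combining these two bounds with (7),
$$(1+z)\ell_{i+1}<\ell_i+\zeta+\int|h-\chi|.\tag{14}$$

By (13) and (10), $\int|h-\chi|\le2v-\zeta+\ell_{i+1}$. Substituting into (14) proves (11).

Since $\chi$ is binary, $|h-\chi|=h(1-h)+(h-\chi)^2$ pointwise. So (13) and (14) also give
$$\|h-\chi\|_2^2>(1+z)\ell_{i+1}-\ell_i-v.$$
For $i\le7$, both $h$ and $\chi$ belong to $H_{i+1}$. Hence, for any $\kappa\in[0,1]$,
$$\begin{aligned}
v_{i+1}&\le\|\Phi_p-(1-\kappa)h-\kappa\chi\|_2^2\\
&=(1-\kappa)v+\kappa\|\Phi_p-\chi\|_2^2-\kappa(1-\kappa)\|h-\chi\|_2^2\\
&\le(1-\kappa^2)v+\kappa\ell_{i+1}-\kappa(1-\kappa)\big((1+z)\ell_{i+1}-\ell_i\big).
\end{aligned}$$
Take $\kappa=1/(1+z)=(z-1)/2$. The coefficients of $v$, $\ell_{i+1}$ and $\ell_i$ become $1-\kappa^2=z/2$, $\;2\kappa-1=z-2$ and $\kappa(1-\kappa)=z-\frac32$. This is (12). ∎

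**Step 5: The chain cannot exist.** Put $\Psi_i=\ell_i+2v_i$. We prove by induction on $i\le8$ that
$$\ell_0<\dots<\ell_i\le z\lambda,\qquad\Psi_i\le3\lambda,\qquad v_i\le(z/2)^i\lambda.\tag{15}$$
For $i=0$, we have $\ell_0=\lambda$. Also $v_0\le\lambda$ by (10), because $\Phi_{q_{J_0}}\in H_0$.

Assume (15) for some $i\le7$. By (8) and (11),
$$\ell_i<\ell_{i+1}<\Psi_i/z\le z\lambda.$$
Since $2-z>z-\frac32>0$, inequality (12) gives $v_{i+1}\le(z/2)v_i$. Using (12), then $\ell_{i+1}<\Psi_i/z$ and $z^2=3$, we also obtain
$$\begin{aligned}
\Psi_{i+1}&\le zv_i+(2z-3)(\ell_i+\ell_{i+1})\\
&\le\frac z2(\Psi_i-\ell_i)+(2z-3)\ell_i+(2-z)\Psi_i\\
&=\Psi_i-\Big(1-\frac z2\Big)(3\ell_i-\Psi_i)\ \le\ \Psi_i.
\end{aligned}$$
The last step holds because $\Psi_i\le3\lambda\le3\ell_i$. This completes the induction.

Finally, (8) and (11) at $i=8$ give
$$2v_8>z\ell_9-\ell_8\ge(z-1)\lambda>0.73\,\lambda,$$
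while (15) gives $2v_8\le2(3/4)^4\lambda<0.64\,\lambda$. Since $\lambda>0$, this is a contradiction.

So at every time $t$, some member of $A_t$ covers all models seen so far. The evaluator names such a member as its champion, and Step 1 gives the claimed factor and sample size. ∎
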